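# Layered Discovery with Lookahead Is Complete for Autonomous Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration (AX), an agent in a countable MDP learns to reach the states near its start, at a cost governed by their number. The set of all $L$-controllable states cannot be learned efficiently, so work since Lim & Auer (2012) has targeted the incrementally controllable set $\mathcal S_L^\to$. We determine which other targets can be learned, assuming only that a target does not shrink when states and actions are added. We generalize the layered construction of $\mathcal S_L^\to$ by letting policies use states up to $k$ steps beyond the previous layer. Level $k$ of this hierarchy is learnable with polynomial sample complexity of order $A^{k+1}$ in the number of actions, and this exponent is optimal. In particular, $\mathcal S_L^\to$ is exactly the largest target learnable at a cost subquadratic in $A$. Our main theorem is that the hierarchy is complete: up to an arbitrarily small increase of $L$, every polynomially learnable target lies in one fixed level, in every MDP.

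**Table 1.** Targets and their cost. $S$ is the size of the row's target at radius $L(1+\epsilon)$, and $W$ is a width parameter (Section 2.1).

| Result | Target | Statement |
|---|---|---|
| Lim & Auer (2012) | all $L$-controllable states | exponential cost in some MDPs |
| Chen et al. (2023) | $\mathcal S_L^\to$ | leading term $\tilde O(LS\Gamma A/\epsilon^2)$, with branching factor $\Gamma$ |
| Theorem 1 | $\mathcal S_L^{k,W}\supseteq\mathcal S_L^\to$ | $\tilde O(L^6S^2WA^{k+1}/\epsilon^2)$ |
| Theorem 2 | any stable target of cost $o(A^{k+2})$ | contained in $\mathcal S_L^{k,\infty}$ |
| Theorem 3 | any stable target of polynomial cost | contained in $\mathcal S_{L(1+\epsilon)}^{k,W}$, with $k$ constant and $W$ polynomial |

## 1. Introduction

What can an agent teach itself in an unbounded environment without rewards? Lim & Auer (2012) made the question precise by asking for policies that reach each state within $L$ expected steps of an initial state $s_0$. They showed that this can take exponentially long, and restricted the objective to the set $\mathcal S_L^\to$ of states that can be controlled using only states controlled earlier. Later work reduced the cost of learning this set (Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023).

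The restriction is severe. If the first transition scatters the agent evenly over more than $L$ states, then $\mathcal S_L^\to=\{s_0\}$, however simple the rest of the environment is. Chen et al. (2023) showed that $\mathcal S_L^\to$ is the least fixed point of an expansion operator, built layer by layer, and suggested that its learnability is tied to this iterative construction. We prove that, once layers may look ahead, such a construction accounts for everything that is efficiently learnable.

- We define a hierarchy $\mathcal S_L^{k,W}$ whose level zero is $\mathcal S_L^\to$, and learn each level at a cost independent of the size of the state space (Theorem 1).
- We show that each additional step of lookahead costs exactly one more factor of $A$ (Theorem 2). This characterizes Lim and Auer's definition by its sample complexity.
- We prove that no polynomial algorithm can guarantee more than a fixed level of the hierarchy (Theorem 3).

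Both converse results start from an *arbitrary* MDP, and embed it in a larger one in which the states beyond the relevant level are hard to find.

**Related Work.** The papers above, and Gajane et al. (2023), develop algorithms for Lim and Auer's setting. Tarbouriech et al. (2022) learn all $L$-controllable states at a cost polynomial in the total number of states. Chen et al. (2024) obtain regret bounds that scale with the number of reachable states. We know of no earlier characterization of the learnable AX targets.

Our algorithm combines the sample-then-plan rounds of DisCo (Tarbouriech et al., 2020) with the principle of Go-Explore (Ecoffet et al., 2021): return to a known state, then act randomly. Costs exponential in a small structural parameter also arise for planning width (Lipovetzky & Geffner, 2012) and the effective horizon (Laidlaw et al., 2023). Our lower bounds use three familiar tools: a hidden leaf in a tree (Kearns et al., 2002), symmetry under hidden names (Childs et al., 2003), and the method of types (Csiszár, 1998).

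## 2. Preliminaries

Let $M=(\mathcal S,\mathcal A,s_0,P)$ be a reward-free MDP with countable $\mathcal S$ and $2\le A=|\mathcal A|<\infty$.

**Assumption 1.** An action RESET leads from every state to $s_0$.

Write $V_g^\pi(s)$ for the expected time that policy $\pi$ takes to hit $g$ from $s$. A policy is *restricted on* $X$ if it plays RESET outside $X$, and $V^\star_{X,g}$ is the best value of such a policy. This optimum is attained by a deterministic stationary policy, even among randomized history-dependent ones (Strauch, 1966). Define
$$\mathcal T_L(X)=\{g:V^\star_{X,g}(s_0)\le L\},\qquad \mathcal S_L=\mathcal T_L(\mathcal S).$$
Thus $\mathcal S_L$ is the set of $L$-controllable states, and $\mathcal S_L^\to$ is the least fixed point of $\mathcal T_L$ (Chen et al., 2023, Lemma 1).

An MDP $M'$ *extends* $M$ if there are an injection $\phi$ of states preserving the initial state, and injections $\psi_s$ of actions preserving RESET, such that $P'_{\phi(s),\psi_s(a)}(\phi(u))=P_{s,a}(u)$ for all $s,a,u$.

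**Definition 1 (Stable target).** A *target* $F$ assigns to each $M$ and $L\ge1$ a set with $s_0\in F_L(M)\subseteq\mathcal S_L(M)$. It is *stable* if $\phi(F_L(M))\subseteq F_L(M')$ whenever $M'$ extends $M$ through $\phi$.

Stability says that a goal remains a goal when the agent is given options it need not use. Restricted policies can be copied to an extension, so
$$\phi(\mathcal T_L(X))\subseteq\mathcal T'_L(\phi(X)).\tag{1}$$
Hence $\mathcal S_L$, $\mathcal S_L^\to$ and the greatest fixed point of $\mathcal T_L$ are all stable.

Learners are tabular: they see states as *tokens* that can only be compared for equality. They may be randomized and computationally unbounded, and may return randomized history-dependent policies.

**Definition 2 (Learnability).** On input $L\ge1$ and $\epsilon\in(0,1]$, a learner *succeeds* if it stops and returns $\mathcal K\supseteq F_L(M)$ and policies with $V_g^{\pi_g}(s_0)\le L(1+\epsilon)$ for all $g\in\mathcal K$. It *learns $F$ with sample complexity $N$* if, for every MDP and input, it succeeds within $N$ steps with probability at least $0.9$. We call $F$ *learnable with degree $c\in\mathbb N_+$* if one can take
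$$N=\big(|F_{L(1+\epsilon)}(M)|\,AL/\epsilon\big)^c.$$

For $F=\mathcal S^\to$, this is the usual $\mathrm{AX}_L$ guarantee with a polynomial bound.

### 2.1. Layers with Lookahead

Let $\Lambda(s,u)=\sum_aP_{s,a}(u)$. For finite $X$, define
$$\mu_k(X,u)=\sum_{x\in X}\sum_{j=0}^k\Lambda^j(x,u),\qquad\text{so that}\qquad\sum_u\mu_k(X,u)\le2|X|A^k.$$
By Markov's inequality, each $g\in\mathcal S_L$ has $\mu_{\lfloor2L\rfloor}(\{s_0\},g)\ge1/2$. Therefore
$$|\mathcal S_L|\le4A^{2L}.\tag{2}$$

A *width* is a function $W(n,A,L)\ge1$ that is nondecreasing in each argument. The *halo* of $X$ is
$$\mathcal H_L^{k,W}(X)=\Big\{u:\mu_k(X,u)\ge\frac1{L\,W(|X|,A,L)}\Big\}\supseteq X.$$
For $W=\infty$, the halo is $\{u:\mu_k(X,u)>0\}$. Define the layers
$$\mathcal K_1=\{s_0\},\qquad\mathcal K_{j+1}=\mathcal T_L\big(\mathcal H_L^{k,W}(\mathcal K_j)\big),\qquad\mathcal S_L^{k,W}=\bigcup_j\mathcal K_j.$$
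Policies may pass through halo states, but only controllable states generate further halo.

**Lemma 1.**

1. $\mathcal S_L^{k,W}$ is a finite fixed point of $\mathcal T_L\circ\mathcal H_L^{k,W}$. It lies in every finite $X\ni s_0$ with $\mathcal T_L(\mathcal H_L^{k,W}(X))\subseteq X$.
2. It is nondecreasing in $L$, $k$ and $W$, and $\mathcal S_L^{0,W}=\mathcal S_L^\to$.
3. It is a stable target.

*Proof.* Both maps are monotone in the set and in the parameters, and all layers lie in the finite set $\mathcal S_L$. For $k=0$ the halo of $X$ is $X$. Induction on $j$ gives the first two claims. In an extension, $A'\ge A$ and $\mu'_k(\phi(X),\phi(u))\ge\mu_k(X,u)$, so halos map into halos. With (1), induction gives $\phi(\mathcal K_j)\subseteq\mathcal K'_j$. ∎

## 3. Learning the Hierarchy through Probing

The algorithm keeps a set $\mathcal K$ of states with known policies. A *probe* draws $x\in\mathcal K$ uniformly, and draws $j\in\{0,\dots,k\}$ with probability proportional to $A^j$. It follows $\pi_x$ from $s_0$ until $x$ is hit, resetting every $\lceil4L\rceil$ steps, and then takes $j$ uniformly random actions. It ends at $u$ with probability $\mu_k(\mathcal K,u)/\Omega$, where $\Omega=|\mathcal K|\sum_{j\le k}A^j$.

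For a set $Y$, a goal $g$ and a kernel $P$, we plan with the truncated equations
$$V(g)=0,\qquad V(s)=\begin{cases}\min\{4L,\,1+\min_aP_{s,a}V\}&s\in Y\setminus\{g\},\\ \min\{4L,\,1+V(s_0)\}&s\notin Y\cup\{g\}.\end{cases}\tag{3}$$

**Algorithm 1: Lookahead Layer Discovery.**
Input: $L,\epsilon,\delta,k,W$. Set $\mathcal K=\{s_0\}$ and $\eta=\epsilon/(100L)$, and let $c_0$ be a large absolute constant. In round $r=1,2,\dots$:

1. Set $p=1/(LW(|\mathcal K|,A,L))$ and $\iota_r=\log\frac{\Omega ALr}{p\epsilon\delta}$. Set $N_1=\lceil c_0\Omega\iota_r/(p\epsilon^2)\rceil$ and $N_2=\lceil c_0L^2\iota_r/\eta^2\rceil$.
2. *Halo.* Run $N_1$ probes. Let $Y$ consist of $\mathcal K$ and the states where at least $(1-\epsilon/4)pN_1/\Omega$ probes ended.
3. *Sampling.* Repeatedly run a probe and record one further transition under a uniformly random action, until each pair in $Y\times\mathcal A$ has $2N_2$ records. Let $U$ be the set of successors in the first $N_2$ records of these pairs. Estimate $\hat P$ from the next $N_2$.
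4. *Planning.* For each $g\in U\setminus\mathcal K$, solve (3) with $\hat P$ to obtain $\hat V$. Accept $g$ if $\hat V(s_0)\le L/(1-\eta)$. Its policy minimizes $\hat P_{s,a}\hat V$ on $Y$ and resets elsewhere.
5. If no state is accepted, return $\mathcal K$ and its policies. Otherwise add the accepted states to $\mathcal K$.

**Theorem 1.** Let $W$ be finite, $S=|\mathcal S^{k,W}_{L(1+\epsilon)}|$ and $\bar W=W(S,A,L)$. With probability at least $1-\delta$, Algorithm 1 returns $\mathcal S_L^{k,W}\subseteq\mathcal K\subseteq\mathcal S_{L(1+\epsilon)}^{k,W}$ and stationary policies with $V_g^{\pi_g}(s_0)\le L(1+\epsilon)$ for all $g\in\mathcal K$, using
$$O\big(L^6S^2\bar WA^{k+1}\iota^2/\epsilon^2\big)$$
steps, where $\iota=\log(SA^{k+1}\bar WL/(\epsilon\delta))$.

### 3.1. Proof Sketch

Probes hit every halo state often enough to simulate a generative model on the halo, although those states need not be controllable. Concentration is needed for only one value function per goal, so the number of samples per pair is logarithmic in the size of the halo. Each expansion then lies between the exact expansions at radii $L$ and $L(1+\epsilon)$, and Lemma 1 gives both inclusions. The proof is in Appendix A.

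## 4. Limits of Autonomous Exploration

### 4.1. The Exponent of $A$

The first converse allows any dependence on $L$, $\epsilon$ and the number of controllable states.

**Theorem 2.** Let $k\ge0$. Suppose a stable target $F$ can be learned with sample complexity $f(|\mathcal S_{L(1+\epsilon)}|,A,L,\epsilon)$, where $f=o(A^{k+2})$ as $A\to\infty$ with the other arguments fixed. Then
$$F_L(M)\subseteq\mathcal S_L^{k,\infty}(M)\qquad\text{for all }M\text{ and }L.$$
In particular, $\mathcal S_L^\to$ is the largest stable target learnable at cost $o(A^2)$.

The proof (Appendix B) attaches one of $B$ letters to each action. A state at distance $d$ from $\mathcal S_L^{k,\infty}$ is split into $B^d$ copies, indexed by the letters used to reach it. Only one word of length $k+2$ leads any further.

### 4.2. Completeness

Theorem 2 does not characterize learnability, because it gives no bound on the width. For example, if every non-reset transition has full support, then $\mathcal S_L^{1,\infty}=\mathcal S_L$. Our main result bounds lookahead and width together.

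**Theorem 3.** For every $c$ there is an integer $\kappa$ with the following property. If a stable target $F$ is learnable with degree $c$, then for all $M$, $L\ge1$ and $\epsilon\in(0,1]$,
$$F_L(M)\subseteq\mathcal S^{\kappa,W}_{L(1+\epsilon)}(M),\qquad W(n,A,L)=(nAL/\epsilon)^\kappa.$$

The proof (Appendix C) builds two MDPs that the learner cannot tell apart. One extends $M$. In the other, nothing outside $X=\mathcal S^{\kappa,W}_{L(1+\epsilon)}(M)$ can be learned, so the learner must stop early. There are three ingredients.

**A) Hiding the way forward.** Each state receives a *height* that measures how rarely it is seen from $X$. As before, climbing requires choosing letters, and wrong words end at a boundary.

**B) Making unseen states useless.** Most actions are disguised resets, shuffled independently at every state. The learner can then pass through only a bounded number of consecutive unfamiliar states.

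**C) Hiding the boundary from jumps.** A transition may jump to a great height with large total probability, spread over many individually rare states. Such jumps could reveal which words have a boundary. We send them into private copies of the MDP, organized in a stack. A copy is discarded only after a fall so large that the learner is unlikely ever to revisit the states it saw there.

### 4.3. The Learnable Targets

Write $\mathcal S_L^{[k]}$ for $\mathcal S_L^{k,W}$ with $W=(nAL)^k$.

**Corollary 4.** Every $\mathcal S^{[k]}$ is stable and learnable. Conversely, for every stable learnable $F$ and every $\epsilon\in(0,1]$, there is $k$ such that $F_L(M)\subseteq\mathcal S^{[k]}_{L(1+\epsilon)}(M)$ for all $M$ and $L$.

*Proof.* Combine Lemma 1 with Theorems 1 and 3. Since $nAL\ge2$, one can take $k=\kappa(1+\lceil\log_2(1/\epsilon)\rceil)$. ∎

**Corollary 5.** For $k\ge1$, the target $\mathcal S^{k,2}$ is learnable at cost $\tilde O(A^{k+1})$ but not $o(A^{k+1})$. There is no largest stable learnable target. The greatest fixed point of $\mathcal T_L$ is not learnable, even at a cost polynomial in its own size.

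*Proof.* We adapt Figure 1 of Tarbouriech et al. (2020). Take $L$ a power of two with $L\ge2k+\log_2(2L)$, and two actions besides RESET. From $s_0$, both actions enter one of $2L$ lanes uniformly at random. Each lane is a deterministic path of $k$ states leading to a common state $g$. From $g$, a deterministic binary tree leads to the lane entrances.

Every state is $L$-controllable, so the greatest fixed point is the whole state space. All lanes lie in $\mathcal H_L^{k,2}(\{s_0\})$, so $g\in\mathcal S_L^{k,2}$. With lookahead $k-1$, however, $g$ is unreachable and any given lane takes $2L$ attempts on average. Hence $\mathcal S_L^{k-1,\infty}=\{s_0\}$.

By Theorem 2, no stable target containing $g$ at radius $L$ has cost $o(A^{k+1})$. This holds for every $k$, and together with Theorem 1 gives all three claims. ∎

**Comparisons.** At $k=0$, the bounds of Chen et al. (2023) have a better leading term than Theorem 1, whose dependence on $L$ and $S$ we have not optimized. Running an earlier algorithm with a larger radius is not a substitute for lookahead: absorbing $w$ lanes requires radius at least $w$, and the incrementally controllable set can grow exponentially with the radius. Theorem 1 pays only linearly in the width.

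Corollary 4 compares targets, and each target is charged for its own size. Algorithm 1 may run longer than a learner for $F$ when it discovers more states.

## 5. Conclusion

Among stable targets, polynomial autonomous exploration reaches exactly as far as layered discovery with constant lookahead and polynomial width, up to an arbitrarily small change of radius. Incremental controllability is the case in which the cost is linear in the number of actions. Three questions remain: 1) whether the very large constant $\kappa$ in Theorem 3 can be made linear in $c$; 2) the optimal dependence on $L$, $S$ and $W$ at each level; 3) what can be learned when $A$ is held fixed, since our hard extensions add actions.

## A. Analysis of Algorithm 1

Fix a round $r$ at whose start all stored policies have value at most $2L$. For large $c_0$, the events below fail with total conditional probability at most $\delta/(2r^2)$.

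**Halo.** At most $\Omega/p$ states have $\mu_k(\mathcal K,u)\ge p$, and by Chernoff's bound all of them enter $Y$. Pack the states with $\mu_k(\mathcal K,u)<p/(1+\epsilon)$, in any order, into consecutive bins of capacity $(1-\epsilon/2)p$. Two consecutive bins have mass above $p/2$, so there are at most $4\Omega/p+1$ bins. By Chernoff's bound, no bin reaches the threshold of Step 2. Therefore $|Y|\le2\Omega/p$ and
$$\mathcal H_L^{k,W}(\mathcal K)\subseteq Y\subseteq\mathcal H_{L(1+\epsilon)}^{k,W}(\mathcal K).\tag{4}$$

**Candidates.** Let $g\in\mathcal T_L(Y)\setminus\{s_0\}$. Some $(y,a)\in Y\times\mathcal A$ has $P_{y,a}(g)\ge1/L$, since otherwise the expected hitting time exceeds $L$. There are at most $L|Y|A$ such triples, each missed with probability at most $e^{-N_2/L}$. Hence $\mathcal T_L(Y)\subseteq U\cup\{s_0\}$.

**Planning.** After merging the states outside $Y\cup\{g\}$, (3) describes a finite shortest path problem with positive costs and an option to stop at cost $4L$. It has a unique solution, to which value iteration converges from any start (Bertsekas & Tsitsiklis, 1991).

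Let $V$ be the solution for the true kernel, so $V\le V^\star_{Y,g}$. Given $Y$, the set $U$ is independent of $\hat P$. Hoeffding's inequality thus gives $|(\hat P_{y,a}-P_{y,a})V|\le\eta$ for all $g\in U\setminus\mathcal K$ and $(y,a)\in Y\times\mathcal A$. The empirical operator therefore does not increase $V/(1-\eta)$ and does not decrease $V/(1+\eta)$. By monotonicity,
$$\frac V{1+\eta}\le\hat V\le\frac V{1-\eta},\qquad\text{and so}\qquad|\hat P_{y,a}\hat V-P_{y,a}V|\le9L\eta.$$
In particular, every $g\in\mathcal T_L(Y)\setminus\mathcal K$ is accepted.

Conversely, if $g$ is accepted, then $V(s_0)\le L\frac{1+\eta}{1-\eta}\le2L$. Because of RESET, $V\le2L+1$ everywhere, so the truncation is inactive. The greedy policy then satisfies $1+P_{s,\pi_g(s)}V\le V(s)+18L\eta$ for all $s\ne g$. Summing along a trajectory yields
$$V_g^{\pi_g}(s_0)\le\frac{V(s_0)}{1-18L\eta}\le L(1+\epsilon).$$
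Thus $g\in\mathcal T_{L(1+\epsilon)}(Y)$.

**Cost.** Each attempt in Step 3 records any given pair with probability at least $p/(2\Omega A)$. The round therefore uses $O(N_1+N_2\Omega A/p)$ probes. Each try at reaching $x$ succeeds with probability at least $1/2$, so every probe takes $O(L\iota_r)$ steps. The round costs $O(L^6|\mathcal K|W(|\mathcal K|,A,L)A^{k+1}\iota_r^2/\epsilon^2)$.

*Proof of Theorem 1.* Take a union bound over rounds. By (4) and induction, $\mathcal K\subseteq\mathcal S^{k,W}_{L(1+\epsilon)}$ throughout, so there are at most $S$ rounds. In the last round, $\mathcal T_L(\mathcal H_L^{k,W}(\mathcal K))\subseteq\mathcal T_L(Y)\subseteq\mathcal K$. Lemma 1 gives $\mathcal S_L^{k,W}\subseteq\mathcal K$. ∎

## B. Proof of Theorem 2

Let $X=\mathcal S_L^{k,\infty}(M)$. Let $d(s)$ be the distance from $X$ to $s$ along transitions of positive probability, capped at $k+2$. Then $Y=\{s:d(s)\le k\}$ is the halo of $X$, and $\mathcal T_L(Y)=X$. Since $\mathcal S_{2L}$ is finite, we can fix $\epsilon\in(0,1]$ with $\mathcal T_{L(1+\epsilon)}(Y)=X$.

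For an integer $B$, take states $(s,w)$ with $w\in[B]^{d(s)}$, and actions $\{\text{RESET}\}\cup(\mathcal A\times[B])$. We say that $(s,w)$ lies *over* $s$. Action $(a,b)$ draws $s'\sim P_{s,a}$ and moves to $(s',w')$, where $w'$ consists of the first $d(s')$ letters of $wb$. This is well defined because $d(s')\le d(s)+1$. We modify these dynamics in two ways.

- In $G_\varnothing$, all actions at states with $d(s)>k$ act as RESET.
- In $G_v$, for $v\in[B]^{k+2}$, the same holds with one exception: $(a,b)$ keeps its effect at $(s,w)$ if $wb$ begins with $v$.

Each $G_v$ extends $M$, by mapping $s$ to $(s,v_1\cdots v_{d(s)})$ and each non-reset $a$ to $(a,v_{d(s)+1})$, with $v_{k+3}=1$.

Every policy in $G_\varnothing$ projects to a history-dependent policy in $M$ restricted on $Y$. So all $L(1+\epsilon)$-controllable states of $G_\varnothing$ lie over $X$, and there are at most $|X|$ of them. With probability at least $0.9$, the learner therefore returns only states over $X$, within
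$$T=\max_{n\le|X|}f(n,AB+1,L,\epsilon)=o(B^{k+2})$$
steps.

Each step meets the exception for at most one $v$. For large $B$, some $v$ is therefore met within $T$ steps with probability at most $0.1$. The runs in $G_\varnothing$ and $G_v$ agree until it is met. In $G_v$, the learner thus returns only states over $X$ with probability at least $0.8$. By stability, it returns the image of $F_L(M)$ with probability at least $0.9$. These events intersect, so $F_L(M)\subseteq X$. ∎

## C. Analysis of the Hard Extension

### C.1. Construction

**Constants.** The following depend only on $c$:
$$m=3c+1,\quad C_i=m^{2(m-i)}\ (i\ge0),\quad C=C_0,\quad D=2mC,$$
$$r_0=0,\quad r_{j+1}=2r_j+jm+3m^3.$$
Choose $\kappa\ge Dm$ such that $x^\kappa\ge\lceil10^6Dx^3\rceil^{r_D}$ for all $x\ge2$.

Fix $M,L,\epsilon$. Let $X=\mathcal S^{\kappa,W}_{L(1+\epsilon)}(M)$ and $n=|X|$. Set
$$B=\lceil10^6D(nAL/\epsilon)^3\rceil,\quad A'=AB^2+1,\quad T=B^{m-1},\quad H=\lceil20L/\epsilon\rceil.$$
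Let $\epsilon'=\epsilon/10$ and $L_i=L(1+\epsilon')^i$. Finally, set
$$T'=T+\big\lceil(4(A')^{2L_2+1}L_1/\epsilon')^c\big\rceil,\qquad Z=B(T^2+T'+H).$$

**Heights.** For $0\le j<D$, let $R_j=\{u:\mu_{jm}(X,u)\ge B^{-r_j}\}$. These sets are nested, $R_0=X$, and $|R_j|\le B^{r_j+jm+1}$. The *height* $d(u)$ is the least $j$ with $u\in R_j$, or $D$ if there is none. By the choice of $\kappa$, the set $R_{D-1}$ lies in the halo of $X$, so
$$\mathcal T_{L(1+\epsilon)}(R_{D-1})\subseteq X.\tag{5}$$
For $i\le m$ we have $\mu_{jm}(X,s)\Lambda^i(s,u)\le\mu_{(j+1)m}(X,u)$. Hence
$$\Lambda^i(s,u)\le B^{r_j-r_{j+1}}\qquad(s\in R_j,\ u\notin R_{j+1},\ i\le m).\tag{6}$$

**States.** Let $\ell(h)=\min\{m,\lceil h/C\rceil\}$. A state over $s$ is a triple $(s,w,\sigma)$, with a word $w\in\mathbb Z_B^{\ell(d(s))}$ and a stack
$$\sigma=\big(e_0;(z_1,e_1),\dots,(z_\nu,e_\nu)\big),\qquad0\le e_0<\dots<e_\nu=d(s).$$
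The pair $(z_i,e_i)$ is *frame $i$*, with *tag* $z_i\in[Z]$ and integer height $e_i$. A state is *ground* if $\nu=0$. Exactly one state lies over each element of $X$, and the one over $s_0$ is initial.

**Transitions.** The actions are RESET and the triples $(a,b,b')\in\mathcal A\times\mathbb Z_B^2$. A triple is *live* if $b'=0$, and all other actions act as RESET. A live action draws $s'\sim P_{s,a}$. With $h=d(s')$, the new word consists of the first $\ell(h)$ letters of $wb00\cdots$. The stack changes as follows.

- If $h>e_\nu+C_\nu$, push a frame $(z,h)$ with $z$ uniform in $[Z]$.
- Otherwise, remove the top frame $i\ge1$ for as long as
$$h\le e_{i-1}\qquad\text{or}\qquad\big(h\le e_{i-1}+C_{i-1}\ \text{ and }\ h<e_i-mC_i\big).\tag{7}$$
Then set the top remaining height to $h$.

A reset follows these same rules with $h=0$.

**The two MDPs.** In $G_0$, ground states of height $D$ are *dead*: every action resets. The MDP $G_1$ differs only at ground states whose word is all zeros, possibly empty. These states are never dead, and there a live action with $b=0$ sets $e_0=h$ without pushing. We call this the *zero rule*.

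Mapping $s$ to its ground state with zero word, and each non-reset $a$ to $(a,0,0)$, shows that $G_1$ extends $M$.

Finally, we *shuffle* the non-reset actions by an independent uniform permutation at every state. By stability, shuffling does not change $F$. All probabilities below include the shuffles. We write $y_t=(s_t,w_t,\sigma_t)$, $0\le t\le T$, for the run of a learner, padded with resets if it stops early.

### C.2. Properties of a Run

The next three lemmas hold in both $G_0$ and $G_1$.

**Lemma 2.** With probability at least $1-1/B$, the following holds for all $t<t'\le T$. If none of $y_{t+1},\dots,y_{t'}$ was visited by time $t$, then these times involve at most $m$ distinct states and at most $m$ distinct state-action pairs.

*Proof.* Fix $t$, and follow the run until it meets a state visited by time $t$. Whenever a new pair is tried, all pairs tried earlier at that state were live, since otherwise the run would have reset. The new pair is therefore live with conditional probability at most $1/B$. So $m$ distinct live pairs occur with probability at most $B^{-m}$. Otherwise, fewer than $m$ pairs are used at times $t+1,\dots,t'-1$, and time $t'$ adds at most one state and one pair. A union bound over $t$ gives $TB^{-m}=1/B$. ∎

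An open time interval $(t,t')$ with $t'\le T+1$ is *sealed at level* $j\le D-2$ if:

- its states were not visited by time $t$, and it involves at most $m$ states and $m$ pairs;
- $s_t\in R_j$, and $s_i\notin R_{j+1}$ for $t<i<t'$;
- either $t'=T+1$, or $s_{t'}\in R_j$ and $\sigma_{t'}$ arises from $\sigma_t$ by removing zero or more top frames and changing the top height.

**Lemma 3.** With probability at least $1-1/B$, no sealed interval shares a state of $M$ with the rest of the run.

*Proof.* Fix $t,t',j$. Condition on the learner's random seed and on the full history through the action at time $t$, including the true actions behind all pairs tried. Let $E$ be the event that the interval is sealed at level $j$, and let $U=\{s_i:t<i<t'\}$.

*The past.* If $E$ holds and $u\in U$, erasing loops gives a path $s_t=u_0,\dots,u_i=u$ with $i\le m$, whose transitions occur at increasing times. A given path and given times have probability at most $\prod_l\Lambda(u_{l-1},u_l)$. By (6),
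$$\mathbb P(E,\ u\in U)\le q:=mT^mB^{r_j-r_{j+1}}\le B^{m^2+r_j-r_{j+1}}.\tag{8}$$
So the probability that $E$ holds and $U$ meets $\{s_0,\dots,s_t\}$ is at most $Tq$.

*The future.* Assume $t'\le T$. Let $\xi$ consist of the sequence of tokens and displayed actions in the interval, together with the exit state $y_{t'}$. Number these tokens in order of appearance. The *type* of $\xi$ consists of:

- the exit state, with at most $|R_j|B^{m+1}$ possibilities;
- the list of pairs used, with at most $B^{4m}$ possibilities;
- the number of transitions from each pair to each token and to the exit, with at most $(T+1)^{m(m+1)}$ possibilities.

There are thus at most $N=B^{r_j+jm+2m^3}$ types.

Let $\chi$ specify the state behind each token and the true action behind each pair. Consider only those $\xi$ whose actions agree with the learner's decisions. The probability of $(\xi,\chi)$ is the probability that the shuffles agree with $\chi$, times a product of transition probabilities. Both this probability and the occurrence of $E$ depend only on $\chi$ and the type of $\xi$. Hence $\mathbb P(\xi,E,u\in U)$ is the same for all $\xi$ of a given type. Applying (8) within each type gives
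$$\sum_\xi\sup_u\mathbb P(\xi,E,u\in U)\le Nq.\tag{9}$$

Given $\xi$, define an auxiliary continuation from time $t'$ in which the interval's tokens never reappear: every state not visited by time $t$ receives a new token and a fresh shuffle when first met. Its law does not depend on $\chi$. Let $\gamma_\xi(u)$ be the probability that it visits a state over $u$ by time $T$, so $\sum_u\gamma_\xi(u)\le T$.

Given $(\xi,\chi)$, the true continuation can be coupled to this one up to and including the first arrival over $U$. By (9), the probability of $E$ together with such an arrival is at most
$$\sum_\xi\sum_u\gamma_\xi(u)\,\mathbb P(\xi,E,u\in U)\le TNq.$$

By the definition of $r_{j+1}$, we have $Nq\le B^{m^2-m^3}$. A union bound over $t,t',j$ gives total probability at most $2T(T+1)^2D\,B^{m^2-m^3}\le B^{3m+m^2-m^3}\le1/B$, since $m\ge4$. ∎

Call a run *regular* if all tags drawn are distinct and the events of Lemmas 2 and 3 hold. Since $Z\ge BT^2$, a run is regular with probability at least $1-3/B$.

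**Lemma 4.** In a regular run, two visited states with the same $(s,w)$ are equal.

*Proof.* We first show that the lifetime $(t,t')$ of any frame $i$ is sealed. Its states carry a new tag, so Lemma 2 applies. In particular, $e_i$ takes at most $m$ values. The same argument for frame 1 shows that the stack has at most $m$ frames, so $C_i\ge1$.

During the lifetime, $e_{i-1}=d(s_t)$ is constant. Let $e$ be the least value taken by $e_i$. All states in the lifetime have height at least $e$.

Initially $e_i>e_{i-1}+C_{i-1}$. By (7), an update of $e_i$ that lands at or below this threshold lowers it by at most $mC_i$. There are at most $m-1$ new minima, so
$$e>e_{i-1}+C_{i-1}-(m-1)mC_i=e_{i-1}+mC_i.\tag{10}$$
Every update raises $e_i$ by at most $C_i$, so its final value is at most $e+(m-1)C_i$. If the frame is removed on a move to height $h$, then (7) and (10) give
$$h<e_i-mC_i\le e-C_i.$$
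Thus $d(s_t)\le e-2$, and $h\le e-2$ if the frame is removed. The lifetime is sealed at level $e-2$.

Now take two visits with the same $(s,w)$. By Lemma 3, no frame is present at only one of them. They therefore have the same frames, hence the same heights below the top, and both have top height $d(s)$. ∎

### C.3. Indistinguishability

**Lemma 5.** In $G_0$, the run visits a ground state with word $0^m$ with probability at most $1/B$.

*Proof.* Fix $v\in\mathbb Z_B^m$. At a state with ground height $e_0$, let $\lambda=\min\{m,\ell(e_0)+1\}$. Add $v_i$ to the $i$-th letter of $wb$ for each $i\le\lambda$. This defines a bijection on states and a permutation of the actions at each state.

Since $|w|\ge\ell(e_0)$, the map shifts exactly the first $\lambda$ letters of $wb00\cdots$. The next state either has the same $e_0$, or is ground with height at most $e_0+C$ and so has a word of length at most $\lambda$. In both cases the map commutes with the word update. Stacks and deadness do not depend on words, so the map is an automorphism of $G_0$.

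Because actions are shuffled and states are tokens, the law of the visited set is invariant under automorphisms. All $B^m$ full-length words are therefore equally likely to appear at a visited ground state. At most $T$ of them appear, so each has probability at most $T/B^m=1/B$. ∎

**Lemma 6.** The runs in $G_0$ and $G_1$ can be coupled so that, with probability at least $1-7/B$, they have the same tokens, actions and pairs $(s_t,w_t)$ through time $T$.

*Proof.* Use the same learner seed, the same shuffle at the $i$-th new token, and the same draws from $P$. Assume that both runs are regular and that the event of Lemma 5 does not occur.

Suppose the runs agree through time $t$. It suffices to show that the current state is dead in both or in neither. Then $(s_{t+1},w_{t+1})$ agrees, and by Lemma 4 so does the next token.

Only the case $d(s_t)=D$ matters. If neither state is ground, neither is dead. If both are ground, then $w_t\ne0^m$ and both are dead. Suppose exactly one is ground, and let $t_1<t$ be the last time at which both were.

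The zero rule must have been used at $t_1$. Otherwise the two stacks would have kept identical heights until returning to the ground together. So $w_{t_1}$ is all zeros and, by our assumption, shorter than $m$. This means $d(s_{t_1})\le(m-1)C$.

At each time in $(t_1,t]$, at least one run carries a tag drawn after $t_1$, so the common token was not seen by time $t_1$. By Lemma 2, at most $m$ heights occur in $(t_1,t]$. In $G_0$ the ground height rises by at most $C$ per update, so it stays at most $(2m-1)C<D$. The run that is ground at time $t$ is therefore the one in $G_1$.

In that run, let $t_2\in[t_1,t)$ be the last ground time with height at most $(m-1)C$, and let $t_3$ be the next ground time. Throughout $[t_3,t]$ the height exceeds $(m-1)C$, so the word has length $m$ and does not change. To reach height $D$, some update of the ground height in $(t_2,t]$ must exceed $C$. Only the zero rule permits this, and it produces an all-zero word at a ground time in $[t_3,t]$. Hence $w_t=0^m$, and neither state is dead. ∎

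### C.4. Nothing New Can Be Learned in $G_0$

**Lemma 7.** For any learner in $G_0$, the following event has probability below $0.1$: it stops within $T'$ steps, all its returned policies have value at most $L_2$, and it returns a state not over $X$.

*Proof.* Whenever the learner stops within $T'$ steps and returns a state not over $X$, select the first such state. Let it lie over $g$, and let $\pi$ be its policy. This selection does not depend on the shuffles at unvisited states.

Run $\pi$ from the initial state for $H$ steps, and let $J$ be the event that it takes a live action at a non-ground state. The first such action immediately follows a push. At each push, the tag has appeared before with probability at most $(T'+H)/Z\le1/B$. If it has not, the state is unvisited and the next action is live with probability at most $1/B$. So $\mathbb P(J)\le2H/B$.

Suppose the event in the lemma has probability at least $0.1$. Then we can fix shuffles and a policy $\pi$ of value at most $L_2$ for which $J$ has probability at most $\beta=20H/B$. By the choice of $B$, we have $\beta H\le0.01\epsilon$.

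Define a policy in $M$ that simulates $\pi$ in this shuffled $G_0$, but resets whenever the simulated state is not ground. It is restricted on $R_{D-1}$, because a state of height $D$ is either dead or not ground. Outside $J$, it agrees with $\pi$ for $H$ steps. Its hitting time $\tau$ of $g$ therefore satisfies
$$\mathbb E\min\{\tau,H\}\le L_2+\beta H,\qquad\rho:=\mathbb P(\tau>H)\le L_2/H+\beta\le0.08\epsilon.$$
Restart it with one reset after every $H$ steps. Since $L_2\le L(1+0.21\epsilon)$, the expected hitting time is at most
$$\frac{L_2+\beta H+\rho}{1-\rho}\le L\,\frac{1+0.3\epsilon}{1-0.08\epsilon}\le L(1+\epsilon).$$
By (5), $g\in X$, a contradiction. ∎

### C.5. Proof of Theorem 3

Take a learner of degree $c$ for $F$.

First run it in $G_0$ with input $(L_1,\epsilon')$. By (2), it succeeds within $T'$ steps with probability at least $0.9$. By Lemma 7, every state of $F_{L_1}(G_0)$ then lies over $X$. Hence $|F_{L_1}(G_0)|\le n$.

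Next run it with input $(L,\epsilon')$. Its sample complexity in $G_0$ is at most
$$(nA'L/\epsilon')^c\le B^{3c}=T.$$
By Lemma 7, with probability at least $0.8$ it stops within $T$ steps and returns only states over $X$. By Lemma 6, the same happens in $G_1$ with probability at least $0.8-7/B\ge0.7$.

Every shuffle of $G_1$ extends $M$. By stability, the learner returns the image of $F_L(M)$ there with probability at least $0.9$. The two events intersect, so
$$F_L(M)\subseteq X=\mathcal S^{\kappa,W}_{L(1+\epsilon)}(M).\qquad∎$$
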